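# Continuous Counterfactual Graphical Models: When Potential Outcomes and Structural Equations Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

The counterfactual calculus describes a causal diagram through three constraints: consistency, exclusion, and independence. On finite domains and without hidden confounding, every potential-outcome model obeying them is a structural causal model (SCM). We determine when this equivalence survives with continuous variables, taking an SCM to have independent noises and jointly measurable mechanisms. For diagrams without hidden confounding and data with densities, the two kinds of model give the same sharp bounds on all finite, possibly nested, counterfactual queries if and only if no variable has two continuous non-root parents. Otherwise, given enough treatment levels, some event has probability at least $1-\varepsilon$ under potential outcomes and at most $\varepsilon$ in every SCM with the same experimental distributions. The separation rests on the negative solution of Tsirelson's problem. We also introduce *transport constraints*, which describe the potential-outcome identified set exactly for any number of causally unordered mediators with positive histogram data. For a discrete outcome they yield a convergent hierarchy of finite programs. With a single binary treatment, its limit is sharp for SCMs as well.

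## 1. Introduction

There are two standard ways to give a causal diagram a counterfactual meaning. One posits mechanisms driven by independent noises. The other takes potential outcomes as primitive and imposes restrictions read from the diagram. They are widely treated as two notations for one theory (Pearl, 2009, Ch. 7). This view is supported by completeness theorems for the logic of counterfactuals (Galles & Pearl, 1998; Halpern, 2000) and by representation theorems on finite domains (Ibeling & Icard, 2023).

Correa & Bareinboim (2025) give a systematic account of the restrictions. They organize them into consistency, exclusion, and independence, and read the last from an *Ancestral Multi-World Network* (AMWN). Their completeness theorem for the resulting calculus concerns point identification on finite domains. However, quantities such as the probability of necessity can usually only be bounded, and mediators are often continuous. We ask whether the three constraints still capture what structural equations imply in that setting.

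The first part of the paper studies constraints. We define potential-outcome models on continuous domains and characterize their counterfactual distributions when the mediators are causally unordered. With two mediators, the variances of unit-level effects turn out to be the *commuting-operator* correlations of quantum theory. Structural equations produce only the *tensor-product* correlations. Ji et al. (2020) proved that these sets differ.

The second part studies bounds. Earlier general methods assume finite domains (Zhang et al., 2022; Duarte et al., 2024) or Lipschitz mechanisms (Tan et al., 2024). It is known that continuous counterfactuals raise measure-theoretic difficulties (Gill & Robins, 2001), and that a process indexed by a continuum need not be jointly measurable (Doob, 1937; Sun, 2006). One might expect these difficulties to vanish under approximation. We identify the unconfounded diagrams in which they do, and show that the discrepancy is nearly maximal in all others.

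Our contributions are the following.

1. **Graphical criterion:** a necessary and sufficient condition, for diagrams without hidden confounding and data with densities, for the two semantics to give the same sharp bounds (Theorem 3.3). In specific diagrams, the disagreement reaches the probability of necessity and the observational distribution (Corollaries 3.4 and 3.5).

2. **Complete constraints:** an exact description of the potential-outcome identified set for unordered mediators with positive histogram data (Theorem 2.4), and a convergent procedure for bounds when the outcome is discrete (Theorem 3.1).

All proofs are in the appendix.

**Definitions and Background.** Unless stated otherwise, $\mathcal G$ is an acyclic diagram without bidirected edges. Each variable is marked *discrete* (finite domain) or *continuous* (an interval, by default $[0,1]$). A *root* is a variable without parents.

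A *counterfactual* of $V$ is an expression $V_{\mathbf T}$. Its *input* $\mathbf T$ assigns to each parent $W$ of $V$ either a constant or, recursively, a counterfactual of $W$. Once irrelevant interventions are excluded, every ordinary or nested counterfactual has this form. We write $\mathbf t$ for constant inputs and call the counterfactuals of $V$ its *copies*. Response functions $f_V:\mathrm{Val}(\mathbf{Pa}_V)\to\mathrm{Val}(V)$ give every counterfactual a value by substitution.

A set of counterfactuals is *ancestral* if it contains those occurring in its inputs. Its AMWN has an arrow into each member from the members of its input, and one latent parent shared by the copies of each variable.

An *SCM* sets $V=f_V(\mathbf{Pa}_V,U_V)$, with independent $U_V$ and jointly measurable $f_V$. The *data* of a model are the laws $\kappa_V(\cdot\mid\mathbf t)$ of the single counterfactuals $V_{\mathbf t}$. They determine all observational and interventional distributions. The data *have densities* if these laws are absolutely continuous for every continuous $V$.

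A *query* is a Boolean combination of finitely many events $V_{\mathbf T}\in D$ with $D$ Borel. Its *sharp bounds* in a class of models are the infimum and supremum of its probability over the models with the given data.

## 2. Counterfactual Constraints on Continuous Domains

### 2.1. Consistency, Exclusion, and Independence

On finite domains, the calculus evaluates $V_{\mathbf T}$ given $\mathbf T=\mathbf t$ in two steps. Consistency replaces $V_{\mathbf T}$ by $V_{\mathbf t}$, and independence removes the conditioning. For continuous inputs the conditioning event may be null, so we require the combined step directly. This strengthens the constraints, and with them our separation results.

**Definition 2.1** (Potential-outcome model). A *potential-outcome model* (POM) for $\mathcal G$ is a probability space with response functions $(f_V^\omega)_V$ for each unit $\omega$, such that:

1. every counterfactual is a random variable;
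2. the law $K_V(\cdot\mid\mathbf t_1,\dots,\mathbf t_r)$ of $(V_{\mathbf t_1},\dots,V_{\mathbf t_r})$ is a Borel function of the constant inputs;
3. for all inputs $\mathbf T_1,\dots,\mathbf T_r$, almost surely,
$$P\big((V_{\mathbf T_1},\dots,V_{\mathbf T_r})\in\cdot\mid\mathcal N_V\big)=K_V(\cdot\mid\mathbf T_1,\dots,\mathbf T_r),\tag{1}$$
where $\mathcal N_V$ is generated by all counterfactuals of the non-descendants of $V$.

Every SCM is a POM by Fubini's theorem. On finite domains the converse holds: (1) makes the response functions mutually independent, and they can serve as the noises. On continuous domains this recipe gives equations that need not be jointly measurable. For instance, a POM may let the outcomes $Y_m$ be independent fair coins for all $m\in[0,1]$.

Call the law of a process $(V_{\mathbf t})_{\mathbf t}$ a *response law* if it satisfies condition 2.

**Lemma 2.2** (Existence and soundness).

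*(a) Any choice of one response law per variable is realized by a POM, and determines the joint law of its counterfactuals.*

*(b) In a POM, consistency and exclusion hold for every unit, and d-separation in an AMWN implies conditional independence.*

### 2.2. Transport Constraints

A *parallel diagram* has discrete roots, continuous mediators $M_1,\dots,M_k$ whose parents are roots, and an outcome $Y$ whose parents are the mediators and possibly some roots. Let $\mathcal A_i$ be the finite set of constant inputs of $M_i$, and let $c$ range over the values of the root parents of $Y$. For $\mathbf a=(a_1,\dots,a_k)$, write $Y_{c,\mathbf a}$ for the copy of $Y$ with input $(c,M_{1,a_1},\dots,M_{k,a_k})$.

We say the data are *positive histograms* if each mediator's domain is divided into finitely many intervals of positive length, called *bins*, such that:

- $M_{i,a}$ has a density $g_i(\cdot\mid a)>0$ that is constant on bins;
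- $\kappa_Y$ depends on the mediators only through their bins.

The *mediation law* of a model is the joint law of all the $Y_{c,\mathbf a}$ and the bins of all the $M_{i,a}$.

The value that one unit's mediator takes under $a$ is also taken by other units under $a'$. Following such links from unit to unit traces out a tree of mediator values. To index it, let $\Gamma_i$ be the free group on $\mathcal A_i$, and let $\Gamma=\Gamma_1\times\dots\times\Gamma_k$, with identity $e$.

An *array* $W$ consists of a field of bins $J^i=(J^i_\gamma)_{\gamma\in\Gamma_i}$ for each $i$, and a field of outcomes $Z=(Z^c_\gamma)_{c,\,\gamma\in\Gamma}$. The group acts by shifts, $(\sigma_\eta W)_\gamma=W_{\gamma\eta}$, with $J^i$ shifted by the $i$th coordinate of $\eta$.

**Definition 2.3** (Transport constraints). A random array is *admissible* if:

- **(T1)** $J^1,\dots,J^k$ are independent, and $P(J^i_e=j)$ is the length of bin $j$;
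- **(T2)** given $J^1,\dots,J^k$, each $Z^c_e$ has law $\kappa_Y(\cdot\mid c,J^1_e,\dots,J^k_e)$;
- **(T3)** for all $i$, all $a\in\mathcal A_i$, and all bounded measurable $F$,
$$E[F(\sigma_aW)]=E\big[g_i(J^i_e\mid a)\,F(W)\big].$$

**Theorem 2.4** (Completeness of transport constraints). *In a parallel diagram with positive histogram data, the mediation laws of POMs are exactly the laws of $\big((Z^c_{\mathbf a})_{c,\mathbf a},(J^i_a)_{i,a}\big)$ under admissible arrays.*

*Example* 1 (A cross-world inequality). Consider the diagram
$$\mathcal G_2:\qquad A\to M\to Y\leftarrow N\leftarrow B,$$
with one bin per mediator, so that $M$ and $N$ are uniform under every treatment. Then (T3) says that $Z$ is stationary. Hence $d(\gamma)=P(Z_\gamma\ne Z_e)$ satisfies $d(\gamma^{-1})=d(\gamma)$ and $d(\gamma\eta)\le d(\gamma)+d(\eta)$.

Give each treatment three levels, with generators $a_i$ and $b_j$, and put $\gamma_{ij}=(a_ia_0^{-1},b_jb_0^{-1})$. Since $\gamma_{22}=\gamma_{21}\gamma_{11}^{-1}\gamma_{12}$,
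$$P(Y_{22}\ne Y_{00})\le P(Y_{21}\ne Y_{00})+P(Y_{11}\ne Y_{00})+P(Y_{12}\ne Y_{00}).$$
The AMWN shows no separation among these five outcomes. ∎

### 2.3. Constraints on the Variances of Effects

In $\mathcal G_2$, let both treatments range over $[n]\times\mathbb F_2^\ell$. For each pair $(p,q)\in[n]^2$, the remaining coordinates form a factorial experiment, which we call a *block*. Its unit-level effects and their second moments are
$$\tau^{pq}_{st}=4^{-\ell}\sum_{\alpha,\beta}(-1)^{s\cdot\alpha+t\cdot\beta}\,Y_{(p,\alpha),(q,\beta)},\qquad v(s,t\mid p,q)=E\big[(\tau^{pq}_{st})^2\big].\tag{2}$$

A *measurement* is a family of positive operators summing to the identity. The set $C_{qc}$ consists of the tables $\langle\psi,E^p_sF^q_t\psi\rangle$, where $\psi$ is a unit vector in a Hilbert space, $(E^p_s)_s$ and $(F^q_t)_t$ are measurements, and every $E^p_s$ commutes with every $F^q_t$. The set $C_{qa}$ is the closure of the tables $\langle\psi,(E^p_s\otimes F^q_t)\psi\rangle$ on finite-dimensional tensor products.

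**Theorem 2.5** (Variance tables). *In $\mathcal G_2$, let every $M_a$ and $N_b$ be uniform, and let every $Y_{m,n}$ be standard normal. The tables $v$ of POMs with these data form exactly $C_{qc}$. The tables of SCMs with these data have closure $C_{qa}$.*

Both kinds of model are classical. A measurable mechanism for $Y$ is a vector in a tensor product of function spaces, one for each mediator. The constraints of a POM require only that changes to the two mediators commute.

Several ingredients of the proof are borrowed. Passing between group representations and stationary Gaussian fields is standard, and the link between actions of products of free groups and Connes' embedding problem is known in ergodic theory (Burton & Kechris, 2020). Forming measurements from squared Fourier coefficients comes from quantum linearity testing (Ito & Vidick, 2012).

## 3. Counterfactual Bounds

### 3.1. A Convergent Hierarchy

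Let $Y$ be discrete, and let $Q$ be an event in the variables of the mediation law. For $r\ge1$, keep the array entries whose indices have word length at most $r$ in each $\Gamma_i$. Impose (T1) and (T2) on these entries, and impose (T3) for functions of the entries of length at most $r-1$. Let $\beta_r$ be the maximum of $P(Q)$ under these conditions. This is a finite polynomial program, and only (T1) is nonlinear.

**Theorem 3.1** (Sharp bounds for unordered mediators). *In a parallel diagram with positive histogram data and a discrete outcome:*

*(a) $\beta_r$ decreases to the sharp upper bound on $P(Q)$ over POMs, and this bound is attained.*

*(b) If $|\mathcal A_i|\le2$ for every $i$, the limit is also the sharp upper bound over SCMs.*

Lower bounds follow by taking complements. Every level gives a bound valid for SCMs, and every number strictly above the sharp POM bound is certified at a finite level. Part (b) covers a binary treatment with any number of unordered mediators. The construction is in the spirit of the hierarchies of Navascués et al. (2008) and Navascués & Wolfe (2020).

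### 3.2. The Graphical Criterion

We now return to arbitrary diagrams.

**Definition 3.2** (Junction). A *junction* is a variable with two continuous parents, neither of which is a root.

**Theorem 3.3** (Equivalence criterion). *Let $\mathcal G$ have no bidirected edges.*

*(a) Suppose $\mathcal G$ has no junction. For all sizes of the discrete domains and all data with densities, every query has the same sharp bounds over POMs and over SCMs.*

*(b) Suppose $\mathcal G$ has a junction. For every $\varepsilon>0$ there are sizes of the discrete domains, positive data with densities, and a query $Q$ such that*
$$P(Q)\ge1-\varepsilon\ \text{ in some POM},\qquad P(Q)\le\varepsilon\ \text{ in every SCM}$$
*with those data.*

*(c) In $\mathcal G_2$, the query in (b) can be an event in the ordinary counterfactuals $Y_{ab}$ of a binary outcome. Its bound $P(Q)\le\varepsilon$ holds in every SCM whose mediator distributions do not depend on the treatments, whatever the domains of the mediators.*

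Part (c) bears on the finite-domain calculus. It gives an inequality that holds for mediators of every finite size. Yet no argument that remains valid for POMs can prove even $P(Q)<1-\varepsilon$, and POMs obey all three constraints. Table 1 summarizes the comparison.

| Setting (no hidden confounding) | Same sharp bounds? |
|---|---|
| All domains finite | Yes |
| No junction, data with densities | Yes |
| Setting of Theorem 3.1(b) | Yes |
| A junction, enough treatment levels | No, the gap can approach 1 |

*Table 1.* Potential-outcome models compared with SCMs.

The query in Theorem 3.3 involves many worlds. In a slightly larger diagram, two worlds suffice.

**Corollary 3.4** (Probability of necessity). *There are an eight-variable diagram without bidirected edges, a binary treatment $X$, a binary outcome $Y$, and data with the following property. In some POM, $Y_{X=0}=Y_{X=1}$ almost surely. In every SCM, the treatment changes the outcome with probability greater than $1/6$, and the probability of necessity exceeds $1/6$.*

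These data contain deterministic relations. They can be made positive at the cost of an arbitrarily small probability of an effect in the POM.

With a confounded covariate, the difference appears in the observational distribution itself.

**Corollary 3.5** (Observational separation). *Add to $\mathcal G_2$ a discrete covariate $R$, with bidirected edges to each of $M$, $N$, and $Y$. For suitable discrete domains, some POM for $\mathcal G_2$ extends to $R$ so that consistency, exclusion, and all AMWN independences of the enlarged diagram hold, while no SCM for that diagram generates its observational distribution.*

Here an SCM has independent exogenous variables, and two mechanisms may share one only if they are joined by a bidirected edge.

## 4. Conclusions

We asked whether consistency, exclusion, and independence exhaust the content of structural equations. For unconfounded diagrams and data with densities, they give the same bounds exactly when there is no junction (Theorem 3.3). At a junction, the difference between the two semantics contains Tsirelson's problem (Theorem 2.5). For unordered mediators with positive histogram data, transport constraints describe the potential-outcome semantics completely (Theorems 2.4 and 3.1).

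Three questions remain open. We have no criterion for diagrams with bidirected edges. Our hierarchy covers only parallel diagrams. Finally, our separating examples inherit very large treatment domains from Ji et al. (2020), and we do not know the smallest size at which the semantics differ.

## A. Potential-Outcome Models

This section holds for arbitrary standard Borel domains. Throughout the appendix we use two standard facts. A Borel kernel can be sampled by a Borel function of its argument and one uniform variable. Any two atomless standard Borel probability spaces are isomorphic.

### A.1. Proof of Lemma 2.2

(a) Given a finite ancestral set, visit the variables in a topological order, and draw the copies of $V$ jointly from $K_V$ at the realized inputs. Call this procedure the *sampler*. By (1), any POM with these response laws has the sampler's law.

Two topological orders differ by swaps of consecutive non-adjacent variables, so by Fubini the law does not depend on the order. Deleting a counterfactual that occurs in no input marginalizes $K_V$. The laws are therefore projective. Kolmogorov's theorem gives a measure $\tilde P$ on the product of the domains of all counterfactuals.

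Let $\Omega$ be the set of all tuples of response functions, and let $\mathrm{ev}$ evaluate all counterfactuals. A measurable set $D$ in the product depends on a countable ancestral set of coordinates. Almost surely, copies in that countable set with equal input values have equal values. Every such assignment is produced by some response functions. Hence $\tilde P(D)>0$ implies $\mathrm{ev}^{-1}(D)\ne\emptyset$.

It follows that $P(\mathrm{ev}^{-1}D)=\tilde P(D)$ is a well-defined probability measure on $\Omega$; this device is Doob's (1937). Equation (1) follows by running the sampler with the non-descendants of $V$ first.

(b) Consistency and exclusion hold because counterfactuals are evaluated by substitution.

For independence, project out the latent nodes of the AMWN, so that the copies of each variable form a bidirected clique. Order the nodes by a topological order of their variables. Take an ancestral set whose last node is a copy of $V$. By (1), the copies of $V$ in that set are jointly independent of its other nodes given their inputs. Weak union gives the ordered local Markov property. That property is equivalent to the global Markov property for acyclic directed mixed graphs (Richardson, 2003). ∎

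### A.2. Changing the Data

Given a POM with data $\kappa$, other data $\kappa'$, and a finite ancestral set $\mathcal S$, put
$$\Delta_{\mathcal S}=\sum_{V_{\mathbf T}\in\mathcal S}E\,d_{TV}\big(\kappa_V(\cdot\mid\mathbf T),\kappa'_V(\cdot\mid\mathbf T)\big).$$

**Lemma A.1** (Repair). *There is a POM with data $\kappa'$ whose law on each $\mathcal S$ is within $\Delta_{\mathcal S}$ of the original in total variation. If the original is an SCM, so is the new model.*

*Proof.* Maximal coupling gives a Borel map $\rho_V(\mathbf t,v,\xi)$, with $\xi$ uniform, that carries $\kappa_V(\cdot\mid\mathbf t)$ to $\kappa'_V(\cdot\mid\mathbf t)$. It changes $v$ with probability equal to their distance. Replace $V_{\mathbf t}$ by $\rho_V(\mathbf t,V_{\mathbf t},\xi_V)$, using one fresh $\xi_V$ for all $\mathbf t$. Couple the two samplers until the first change, and apply the union bound. ∎

## B. Transport Constraints

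### B.1. Proof of Theorem 2.4

**From a POM to an array.** Fix a mediator and drop its index. Let $\lambda$ be the law of $(M_a)_{a\in\mathcal A}$. A *state* is a pair $S=(x,u)\in[0,1]\times[0,1]^{\mathcal A}$, and we put $\nu=\mathrm{Leb}\otimes\lambda$.

Let the kernel $R_a$ move $(x,u)$ to $(u_a,u')$, where $u'\sim\lambda$ is fresh. It carries $\nu$ to $g(x'\mid a)\nu(dS')$. So there is a reverse kernel $R_a^*$ with
$$\nu(dS)\,R_a(S,dS')=g(x'\mid a)\,\nu(dS')\,R_a^*(S',dS).\tag{3}$$

On the tree with edges $\gamma\to a\gamma$, draw $S_e\sim\nu$ and proceed outward. Use $R_a$ along $a$-edges and $R_a^*$ against them.

In the shifted field $\sigma_aS$, the two states on the edge $a^{-1}\to e$ have the law on the left of (3). In $S$ they have law $\nu(dS')R_a^*(S',dS)$. Given this edge, both fields are generated by the same kernels. Hence the law of $\sigma_aS$ has density $g(x_e\mid a)$ relative to that of $S$.

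Build these fields independently for the $k$ mediators, and let $J^i_\gamma$ be the bin of $x^i_\gamma$. Given the fields, draw $(Z^c_\gamma)$ from the response law of $Y$ at the inputs $(c,x^1_{\gamma_1},\dots,x^k_{\gamma_k})$. This step commutes with shifts, so (T3) holds. Conditions (T1) and (T2) hold by construction.

Finally, the vectors $(x^i_a)_a=u^i_e$ are independent over $i$ and have the laws of $(M_{i,a})_a$. By (1), the array reproduces the mediation law.

**From an array to a POM.** Attach to each $J^i_\gamma$ a uniform mark, independently of everything else. Condition (T3) is preserved. Let $\mu_i$ be the law of the $i$th marked field.

Given $J^i_e=j$, this law is atomless. By (T1), we may therefore identify the space of marked fields with $[0,1]$ so that $\mu_i$ is Lebesgue measure and $\{J^i_e=j\}$ is bin $j$. Define
$$M_{i,a}=\sigma_aU_i,\qquad U_i\sim\mu_i\text{ independent}.$$
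By (T3), $M_{i,a}$ has density $g_i(\cdot\mid a)$.

Let $L(\mathbf m)$ be the conditional law of $Z$ given that the marked fields equal $\mathbf m=(m_1,\dots,m_k)$. The density in (T3) depends only on $\mathbf m$, so $L(\sigma_a\mathbf m)=\sigma_aL(\mathbf m)$ almost everywhere. The density is positive, so all shifts preserve null sets. Since $\Gamma$ is countable, there is an invariant conull Borel set $D$ on which:

- this identity holds for every shift;
- $L(\mathbf m)$ satisfies (T2);
- the marks are distinct, so $\Gamma$ acts freely.

On each orbit in $D$, give $(Y_{c,\sigma_\gamma\mathbf m})_{c,\gamma}$ the law $L(\mathbf m)$. By the identity, this does not depend on the base point $\mathbf m$. Make different orbits independent. Outside $D$, make all responses independent with laws $\kappa_Y$.

The tuples of inputs split into countably many Borel sets, according to which entries lie in $D$ and which group elements link them. On each such set the finite-dimensional law is Borel. So we have a response law, and its one-point laws are $\kappa_Y$ by (T2).

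Apply Lemma 2.2. The mediator input of $Y_{c,\mathbf a}$ is $\sigma_{\mathbf a}\mathbf U$, and the bin of $\sigma_aU_i$ is $J^i_a$. This gives the required mediation law. ∎

### B.2. Proof of Theorem 3.1

(a) An admissible array restricts to a feasible point at every level, and level $r+1$ restricts to level $r$. Conversely, take an optimizer at each level. A diagonal subsequence converges on every finite set of entries. The limits form a projective family, and (T1)–(T3) pass to the limit. The resulting array is admissible and has $P(Q)=\lim\beta_r$. Apply Theorem 2.4.

(b) Take the POM built from an admissible array in B.1. Its mediators already have measurable mechanisms. If $\mathcal A_i=\{a,a'\}$, then $M_{i,a'}=\phi_iM_{i,a}$, where $\phi_i=\sigma_{a'a^{-1}}$.

Fix $\delta>0$. Link each $m$ to $\phi_im$ unless the mark of $m$ at $e$ is below $\delta$. The marks along an orbit of $\phi_i$ are independent, so almost every linked class is finite. Break the remaining classes into singletons. Also use singletons when $|\mathcal A_i|=1$.

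Products of classes partition $[0,1]^k$ into finite boxes, each with a Borel enumeration. On each box, sample all responses of $Y$, for all $c$, from $K_Y$ as a Borel function of the box and one uniform noise $U_Y$. This is a jointly measurable mechanism with the same data.

With probability at least $1-k\delta$, all inputs in the mediation law lie in one box. On that event their outcomes have the same conditional law as before. Let $\delta\to0$. ∎

## C. Separation

We use three published results. A *game* consists of a distribution $w$ on question pairs $(p,q)$ and, for each pair, a set of winning answers $(s,t)$. The *value* of a table $v$ is $\sum_{p,q}w(p,q)\sum_{(s,t)\text{ winning}}v(s,t\mid p,q)$.

- **F1** (Fritz, 2012). The set $C_{qc}$ is closed. Requiring measurements to consist of projections changes neither $C_{qc}$ nor $C_{qa}$.
- **F2** (Ji et al., 2020, §12.3). Some finite game has maximal value $1$ on $C_{qc}$ and at most $1/2$ on $C_{qa}$.
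- **F3** (Yuen, 2016, Theorem 1). If a game has maximal value below $1$ on $C_{qa}$, then that of its $r$-fold parallel repetition tends to $0$.

### C.1. Proof of Theorem 2.5

For isometries $S_{p,\alpha}$ between two fixed Hilbert spaces, put $\hat S^p_s=2^{-\ell}\sum_\alpha(-1)^{s\cdot\alpha}S_{p,\alpha}$. Orthogonality of characters gives
$$\sum_s(\hat S^p_s)^*\hat S^p_s=2^{-\ell}\sum_\alpha S_{p,\alpha}^*S_{p,\alpha}=I.$$
So $E^p_s=(\hat S^p_s)^*\hat S^p_s$ is a measurement. Define $F^q_t$ from isometries $T_{q,\beta}$ in the same way.

Conversely, a projective measurement gives unitaries
$$S_{p,\alpha}=\sum_s(-1)^{s\cdot\alpha}E^p_s,\tag{4}$$
with $\hat S^p_s=E^p_s$ and $S_{p,\alpha}S_{p,\alpha'}=S_{p,\alpha+\alpha'}$.

*POM tables lie in $C_{qc}$.* Theorem 2.4 gives a stationary field $Z$. On its $L^2$ space, let $S_a$ and $T_b$ be composition with $\sigma_a$ and $\sigma_b$, and let $\psi=Z_e$. These operators are unitary, each $S_a$ commutes with each $T_b$, and $Z_{(a,b)}=S_aT_b\psi$. Thus $v=\|\hat S^p_s\hat T^q_t\psi\|^2=\langle\psi,E^p_sF^q_t\psi\rangle$.

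*Every table in $C_{qc}$ occurs.* By F1 and (4), the table gives unitaries $S_a,T_b$, and hence a representation $\varrho$ of $\Gamma$. Let $G$ be the centered Gaussian field with
$$E[G_\gamma G_\eta]=\mathrm{Re}\,\langle\varrho(\gamma^{-1})\psi,\varrho(\eta^{-1})\psi\rangle.\tag{5}$$
It is stationary with unit variances, so Theorem 2.4 realizes it by a POM. The generators act as involutions, so the effect (2) has variance $\|E^p_sF^q_t\psi\|^2$. This is the given table.

*SCM tables lie in $C_{qa}$.* This step assumes only that $E[Y^2]=1$, that the $M_a$ have a common law $\mu$, and that the $N_b$ have a common law $\nu$. The domains are arbitrary. Joint measurability makes $\psi=f_Y$ a unit vector in $L^2(\mu)\otimes L^2(\nu\otimes P_{U_Y})$.

Substituting $f_M(a,U_M)$ for $m$ defines an isometry $S_a$ on the first factor. Substituting $f_N(b,U_N)$ for $n$ defines an isometry $T_b$ on the second. Independence of the noises gives $Y_{ab}=(S_a\otimes T_b)\psi$, so $v=\langle\psi,(E^p_s\otimes F^q_t)\psi\rangle$. Truncating the Schmidt decomposition of $\psi$, renormalizing, and compressing the measurements shows that $v\in C_{qa}$.

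*SCM tables are dense in $C_{qa}$.* Take finite-dimensional projective measurements, with unitaries $S_a,T_b$ from (4). Let $O_1,O_2$ be independent Haar unitaries. Let $\zeta$ be an independent vector whose coordinates have independent standard normal real and imaginary parts. Set
$$M_a=O_1S_a,\qquad N_b=O_2T_b,\qquad Y=\mathrm{Re}\,\langle\zeta,(M\otimes N)\psi\rangle.$$
After identifying each unitary group with $[0,1]$, this SCM has the required data. Its effects have variances $\|(E^p_s\otimes F^q_t)\psi\|^2$. ∎

### C.2. Proof of Theorem 3.3(b) and (c)

Fix $\delta>0$. By F1–F3, some game has value $1$ at a point of $C_{qc}$ and value at most $\delta$ on $C_{qa}$. Here we use that tensor powers of a perfect strategy win the repeated game. Pad the answer sets to $\mathbb F_2^\ell$ with losing answers.

For real tables $y,y'$ indexed by $(a,b)$, let $\langle y,y'\rangle_{pq}$ be the mean of $yy'$ over block $(p,q)$. Put $\langle y,y'\rangle=\sum w(p,q)\langle y,y'\rangle_{pq}$, with seminorm $\|\cdot\|$. Let $\Pi$ be the projection that keeps the winning Fourier coefficients in each block. By Parseval's identity, $E\|\Pi Y\|^2$ is the value of the table $v$.

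By C.1, every SCM with $Y=\pm1$ and mediator laws that do not depend on the treatments satisfies
$$E\|\Pi Y\|^2\le\delta.\tag{6}$$

The perfect strategy gives a Gaussian field (5). Its table $(G_{(a,b)})$, also written $G$, satisfies $\|G-\Pi G\|=0$ almost surely. The field $H=\operatorname{sign}G$ is stationary with fair marginals, so Theorem 2.4 realizes its table by a POM. Writing $\|G\|_1=\langle H,G\rangle$, we have
$$\|G\|_1=\langle\Pi H,G\rangle\le\|\Pi H\|\,\|G\|.\tag{7}$$

By Markov's inequality, $\|G\|^2\le2/\varepsilon$ except with probability at most $\varepsilon/2$. The weighted fraction of entries with $|G_{(a,b)}|<\varepsilon/4$ has mean at most $\varepsilon/4$, so it exceeds $1/2$ with probability at most $\varepsilon/2$. Outside these two events, $\|G\|_1\ge\varepsilon/8$, and (7) gives
$$\|\Pi H\|^2\ge\theta:=\varepsilon^3/128.$$

The threshold $\theta$ does not depend on the game. Choose $\delta=\varepsilon\theta$ and $Q=\{\|\Pi Y\|^2\ge\theta\}$. Then $P(Q)\ge1-\varepsilon$ in the POM. By (6) and Markov's inequality, $P(Q)\le\varepsilon$ in the SCMs. This proves (c).

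For (b), let $Y$ be a junction with continuous non-root parents $M,N$. Give the discrete variables large even domains. Let the data make every variable uniform at every input, and let $\mathrm{sg}(Y)=\pm1$ indicate the two halves of the domain of $Y$.

Since $M$ and $N$ have parents, we can encode the levels $a$ as distinct constant inputs of $M$, and the levels $b$ as distinct constant inputs of $N$. Fix the other parents of $Y$ at constants $c$. Apply $Q$ to the table $\mathrm{sg}(Y_{c,M_a,N_b})$.

Any SCM restricts to one for $\mathcal G_2$, so $P(Q)\le\varepsilon$. For the POM, reuse the three response laws above, with the following extensions:

- $M$ and $N$ treat each unused input as some fixed level.
- $Y$ ignores its other parents and takes an independent uniform position within the chosen half.
- All other variables ignore their inputs.

Lemma 2.2 gives a POM with the stated data and $P(Q)\ge1-\varepsilon$. ∎

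### C.3. Proof of Corollary 3.4

Take $\delta=1/400$ in C.2. For pairs $\mathbf a,\mathbf a'$ in one block, let $\mathbf a+\mathbf a'$ add their $(\alpha,\beta)$ parts. By (4) and (5),
$$H_{(\mathbf a+\mathbf a')\,\mathbf a}=H_{\mathbf a'}\quad\text{almost surely},\tag{8}$$
where the index on the left is a product in $\Gamma$.

Define the stationary field $Z_\gamma=(z_\gamma,h_\gamma)$, with $z_\gamma=H_\gamma$ and $h_\gamma=(H_{\mathbf a\gamma})_{\mathbf a}$. Taking expectations in (7) and applying Cauchy–Schwarz gives $E\|\Pi h_e\|^2\ge2/\pi$.

The diagram has the edges $A\to M\to Z\leftarrow N\leftarrow B$ and $Z\to Y$. It has two roots $X,C$, each pointing to $A$, $B$, and $Y$. The data are as follows.

- $X$ is a fair coin.
- $C=(\mathbf a,\mathbf a')$ consists of two independent uniform pairs in a block drawn from $w$.
- $M$ and $N$ are uniform, and $Z=(z,h)$ has the law of $Z_e$, at every input.
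- If $X=0$, then $(A,B)=\mathbf a$ and $Y=h(\mathbf a+\mathbf a')$.
- If $X=1$, then $(A,B)=\mathbf a'$ and $Y=z$.

Theorem 2.4 and Lemma 2.2 give a POM with these data. In it, $Y_0=Y_1$ almost surely by (8).

In an SCM, $C$ is independent of the counterfactuals $Z_{\mathbf a}=(z_{\mathbf a},h_{\mathbf a})$. Writing $z$ for the table $(z_{\mathbf a})$,
$$E[Y_0Y_1]=E\,\big\langle h_{\mathbf a}(\mathbf a+\cdot),\,z\big\rangle_{pq},$$
where the expectation also averages over the block and over $\mathbf a$.

Split both arguments by $\Pi$. Translation within a block is an isometry that commutes with $\Pi$, and every $h_{\mathbf a}$ has the law of $h_e$. Cauchy–Schwarz and (6) give
$$E[Y_0Y_1]\le\sqrt{E\|\Pi z\|^2}+\sqrt{E\|h_e-\Pi h_e\|^2}\le\tfrac1{20}+\sqrt{1-2/\pi}<0.66.$$
Hence $P(Y_0\ne Y_1)>0.17$. Both outcomes are fair and independent of $X$, so this probability equals the probability of necessity, $P(Y_0=-1\mid X=1,Y=1)$.

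For positive data, mix each kernel with a little uniform noise and apply Lemma A.1 in both directions. ∎

### C.4. Proof of Corollary 3.5

Take the POM of Theorem 3.3(c), with $\varepsilon=1/3$ and uniform treatments. Let $R$ be the whole table $(Y_{ab})$.

Place $R$ last in the ordering of A.1. Its district contains every copy of $M$, $N$, and $Y$. The new local Markov statements say only that a root $A$ or $B$ used in no input is independent of the remaining nodes, which is true. So all AMWN independences hold.

Suppose an SCM generated the same observational distribution. The noises of $M$, $N$, and $Y$ are mutually independent, and $(A,B)$ is independent of these noises and $R$ jointly. Since $M$ is independent of $A$, all $M_a$ have the same law, and likewise all $N_b$. Since $Y=R_{AB}$ almost surely, $R=(Y_{ab})$ almost surely. Then $P(Q)\ge2/3$, contradicting Theorem 3.3(c). ∎

## D. Proof of Theorem 3.3(a)

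Fix a POM with data $\kappa$, and a query on a finite ancestral set $\mathcal S$. We construct SCMs with data $\kappa$ that approximate the probability of the query.

**Step 1: reduction to histograms.** In the input of each member of $\mathcal S$, replace all discrete counterfactuals, at any depth, by constants in all possible ways. The results form a finite ancestral set $\mathcal S^*$.

For every unit, each input in $\mathcal S$ has the same value as one of its replacements. So $\Delta_{\mathcal S}\le|\mathcal S|\Delta_{\mathcal S^*}$ in any model. Since there is no junction, an input in $\mathcal S^*$ involves only roots and a single directed chain. It contains at most one copy of each variable, so its law is determined by the data.

Fix $\eta>0$. Approximate the conditional densities and mass functions in $L^1$, under these input laws, by nonnegative step functions on rectangles. After renormalizing, we obtain data $\kappa'$ with $\Delta_{\mathcal S^*}\le\eta$, and finite Borel partitions into *bins*, such that:

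- each $\kappa'_V$ depends only on the bins of its input;
- for continuous $V$, its density is constant on bins;
- the query depends only on bins, after a refinement if needed.

For discrete variables the bins are singletons.

Lemma A.1 gives a POM with data $\kappa'$. It changes the law on $\mathcal S$ by at most $|\mathcal S|\eta$, and the law on $\mathcal S^*$ by at most $\eta$. Since input laws in $\mathcal S^*$ are determined by the data, *every* model with data $\kappa'$ has $\Delta_{\mathcal S^*}\le(1+|\mathcal S^*|)\eta$ relative to $\kappa$. Any SCM with data $\kappa'$ can therefore be repaired to have data $\kappa$, at cost at most $|\mathcal S|(1+|\mathcal S^*|)\eta$.

It remains to approximate the law of the bins of $\mathcal S$ by SCMs with data $\kappa'$.

**Step 2: labelled models.** A *labelled model* is a POM in which each continuous $V$ takes values in a standard Borel space $\Lambda_V$. This space has a Borel map onto the bins of $V$, and contains labels for the constants used in $\mathcal S$. We require that each single response first draws its bin $j$ from $\kappa'_V$, and then draws its label from a law $\mu_{V,j}$ that does not depend on the input. The POM from Step 1 is a labelled model.

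Suppose all label spaces are finite. Then the model is an SCM, and we can lift it to the original domains. Divide each bin $j$ into pieces with relative lengths $\mu_{V,j}$. Let each mechanism read the labels of its parents' pieces and output a uniform point of the chosen piece. Give the constants their own labels, and the other points of a null bin any label of that bin. The result is an SCM with data $\kappa'$ and the same law of bins.

So it suffices to make all label spaces finite at arbitrarily small cost.

**Step 3: roots.** Let $W$ be a continuous root. Let $\varphi(w)$ be the law of the bins of $\mathcal S$ when the sampler is run with $W=w$. This is a point of a finite-dimensional simplex.

By Carathéodory's theorem, $\int\varphi\,d\mu_{W,j}$ is a finite convex combination of values $\varphi(w)$ with $w$ in bin $j$. Replace $\mu_{W,j}$ by the corresponding finitely supported law. Keep only these labels and the constants. The law of the bins does not change.

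**Step 4: moving randomness to the parent.** Treat the continuous non-roots in reverse topological order, and let $W$ be the current one. Each child $V$ of $W$ now has a finite domain, of size $n_V$. Since $V$ is not a junction, its other parents have a finite set $\mathcal C_V$ of configurations.

Let $z_V$ be the finite table of responses of $V$ at the inputs $(w_0,c)$, where $w_0$ is a constant used in $\mathcal S$ and $c\in\mathcal C_V$. For each value $z$ of positive probability, conditioning on $z_V=z$ gives a response law $K_V^z$.

Fix an integer $L$. Define a new response law for $W$ at inputs $\mathbf t_1,\dots,\mathbf t_r$ as follows.

1. Draw $w_1,\dots,w_r$ from $K_W$.
2. Independently for each child $V$, each $z$, and each $l\le L$, draw a sample from $K_V^z$ jointly at all inputs $(w_i,c)$.
3. Let the $i$th new label consist of the bin of $w_i$ and all values sampled at $w_i$.

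These laws are projective and Borel, and they give equal labels to equal inputs. So they form a response law with finitely many labels. Keep the constants as separate labels. Given its bin, a single new label has a law that does not depend on the input, as Step 2 requires.

Each child $V$ now uses the following mechanism. It draws $z$ from the law of $z_V$ and draws $l$ uniformly, once for all inputs. At a constant label it reads its value from $z$. At any other label it reads the stored sample with index $(V,z,l,c)$.

This leaves the law of the bins of $\mathcal S$ unchanged. The selected sample is read only by $V$, so drawing it can be postponed until the sampler reaches $V$. At that point, together with $z$, it is a draw from $K_V$.

The one-point law of $V$ at a new label is only approximately correct. Given the underlying $w$ and a fixed $c$, it is an average of $L$ independent probability vectors, each with the correct law as its mean. A coordinate with mean $x$ has variance at most $x/L$. So the expected total variation error is at most $\sqrt{n_V/L}$. At constant labels there is no error.

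Lemma A.1 now restores the correct one-point laws, at total cost at most
$$|\mathcal S|\sum_V|\mathcal C_V|\sqrt{n_V/L}.$$
The result is a labelled model in which $W$ has finitely many labels, and the cost tends to zero as $L$ grows. After finitely many such steps, all label spaces are finite.

Thus the probability of the query in any POM is a limit of its probabilities in SCMs with the same data. Every SCM is a POM, so the sharp bounds coincide. ∎
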